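\documentclass{amsart}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\LL}{\mathcal L}
\newcommand{\CC}{\mathcal C}
\newcommand{\Sep}{\mathcal S}
\newcommand{\Dir}{\mathcal E}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Optimal Level of Randomization in a Spin Glass Lies at the Glass Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the rate at which the Metropolis algorithm finds the ground state, or any prescribed energy level, of the Ising $K$-spin glass for large $K$. For every target, the rate is maximized at inverse temperature $(1+o(1))\sqrt{2\log K/K}$, which is the dynamical glass transition. To the same precision, descent with Bernoulli restarts converges at least as fast, without any tuning.
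\end{abstract}

\maketitle

\section{Introduction}

This paper starts from a conjecture of Theodosopoulos \cite{Th}. He measured a randomized descent algorithm by the tail exponent of the time it needs to reach a target energy, and asked which amount of randomization maximizes that exponent. His simulations showed a \emph{liquid} and a \emph{solid} regime. He conjectured that the optimum is tied to the transition between them, and compared it to the critical level of parallelism observed in \cite{MSK}. Advice to concentrate the search near the freezing point goes back to \cite{KGV}, and the choice of a fixed temperature is studied in \cite{CF}.

The landscapes in \cite{Th} are specified by assigning sizes to their basins of attraction. We pose the question on a standard rugged landscape, Derrida's Ising spin glass with $K$-body interactions \cite{De}, and allow both thermal noise and restarts. This model has a liquid-to-solid transition of its own. Ferrari, Leuzzi, Parisi and Rizzo \cite{FLPR} predicted that its dynamics freezes at an inverse temperature asymptotic to
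$$\eps=\sqrt{2\log K/K}.$$
El Alaoui \cite{EA}, improving on \cite{GJK}, proved that for each $\delta>0$ and large $K$ the Gibbs measure shatters into well-separated clusters whenever $(1+\delta)\eps\le\beta\le(1-\delta)\sqrt{2\log2}$. These results give $\eps$ its meaning, but our proofs do not use them.

We prove that the best temperature for finding the optimum is asymptotically this transition temperature, whatever the target energy. We obtain this by computing the convergence rate as a function of temperature, with matching upper and lower bounds. We also prove that pure descent, restarted on average once per sweep, does at least as well as the best temperature.

Section 2 defines the algorithms and states the results. Section 3 describes the landscape around a target point. Section 4 treats the temperature, and Section 5 treats restarts. We end with a comparison to related work. The Appendix collects conventions and elementary estimates.

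\section{The Algorithms and Their Convergence Rates}

Let $\X=\{-1,1\}^n$, with uniform measure $\mu$ and Hamming distance $d$. Let $H$ be the centered Gaussian field on $\X$ with
$$\E\,H(x)H(x')=n\,(x\cdot x'/n)^K .$$
The energy is $-H$, so descent increases $H$. Put $a_*=\sqrt{2\log 2}$, fix $a\in(0,a_*]$, and take as target
$$\LL=\{x:\ H(x)\ge\min(an,\max H)\}.$$
For $a=a_*$ this is, with high probability, the set of ground states.

The Metropolis kernel $P_\beta$ picks a coordinate uniformly and flips it with probability $\min(1,e^{\beta\Delta})$, where $\Delta$ is the resulting change in $H$. For $\beta=\infty$ it flips exactly when $\Delta\ge0$. Our algorithms have generators
$$[\mathcal G\psi](x)=p\,[P_\beta\psi](x)+(1-p)\,\mu(\psi)-\psi(x).$$
Let $\tau$ be the hitting time of $\LL$. Following \cite{Th}, the convergence rate on a given landscape is
$$\xi(\beta,p)=-\lim_{N\to\infty}\frac1N\log {\rm P}_\mu(\tau>N).$$
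The limit exists, and $e^{-\xi}$ is the spectral radius of the kernel killed on $\LL$. To state the results, set
$$\Lambda=\eps^2n,\qquad D=\frac n{2K},\qquad r=D\log\frac{2a}{\eps},\qquad \Theta=\binom nr e^{-a^2n/2},$$
and define the normalized rate $\chi$ by
$$\xi(\beta,p)=\Theta\,e^{\Lambda\chi(\beta,p)} .$$
We write \emph{whp} for ``with probability tending to one as $n\to\infty$''.

\begin{theorem}\label{main}
Let
$$g(b)=\begin{cases}\frac14(1+\log 2b), & 0<b\le\frac12,\\[2pt] \frac38-\frac12(b-1)^2, & b\ge\frac12.\end{cases}$$
Fix $a\in(0,a_*]$, $\delta>0$ and $b_0\ge4$. For every sufficiently large $K$ the following hold whp.
\begin{itemize}
\item[1.] $|\chi(b\eps,1)-g(b)|\le\delta$ for all $b\in[1/b_0,b_0]$.
\item[2.] $\chi(\beta,1)\le\frac14+\delta$ for all finite $\beta\ge0$ outside $[\eps/2,4\eps]$.
\item[3.] $\chi(\infty,1-1/n)\ge\frac38-\delta$.
\end{itemize}
\end{theorem}

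The function $g$ has the unique maximum $g(1)=3/8$, and $\xi(\cdot,1)$ is continuous. This gives the main conclusion.

\begin{corollary}\label{cor}
Fix $a\in(0,a_*]$ and $\delta>0$. For every sufficiently large $K$, whp $\xi(\cdot,1)$ attains its maximum on $[0,\infty)$, and every maximizer $\beta^*$ satisfies
$$(1-\delta)\sqrt{\frac{2\log K}{K}}\le\beta^*\le(1+\delta)\sqrt{\frac{2\log K}{K}} .$$
Moreover $\chi(\infty,1-1/n)\ge\chi(\beta^*,1)-\delta$.
\end{corollary}

For ground states, the optimal time scale is therefore
\begin{equation}\label{time}
1/\xi(\beta^*,1)=2^n\exp\Big(-(1+o(1))\,\frac{\log^2K}{4K}\,n\Big).
\end{equation}
Since $\Lambda$ is proportional to $n$, a temperature that is wrong by a fixed factor costs a factor exponential in $n$.

There are four steps in the proof.
\begin{itemize}
\item[(i)] We show that many target points have typical local fields everywhere in a large surrounding ball (Lemma \ref{regular}).
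\item[(ii)] We bound the size of the cluster attached to a target just above height $\eps n$ (Lemma \ref{cluster}). This is the main step. The difficulty is that connecting paths may flip the same coordinate many times.
\item[(iii)] The chain has to enter this cluster. A state of height $\eps n$ has equilibrium probability about $2^{-n}e^{n(\beta\eps-\beta^2/2)}$, which is largest at $\beta=\eps$. This gives the upper bound near the optimum, and an explicit flow gives the matching lower bound.
\item[(iv)] We reverse and extend the paths of that flow to count the descents that end at a target.
\end{itemize}

\section{Structure of the Energy Landscape Near the Target}

Throughout, $o(1)$ denotes a deterministic quantity that vanishes when $n\to\infty$ and then $K\to\infty$, while $o_n(1)$ vanishes already for fixed $K$. We write $h$ for the binary entropy. The first lemma is in essence due to Talagrand \cite{Ta}.

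\begin{lemma}\label{count}
Let $K$ be large and fix $s\in[0,a_*-1/K]$. Then whp
$$\#\{x:H(x)\ge sn\}=2^ne^{-s^2n/2+o_n(1)n}.$$
\end{lemma}

\begin{proof}
The upper bound is Markov's inequality. For the lower bound, take $s'>s$ with $s'^2/2\le\log2-1/K$. Two points with overlap $q=x\cdot x'/n$ satisfy
\begin{equation}\label{pair}
\PP\big(H(x),H(x')\ge s'n\big)\le e^{-s'^2n/(1+|q|^K)}\le e^{-s'^2n+s'^2n|q|^{K/2}/2}.
\end{equation}
Write $|q|=1-2\rho$, so that $|q|^{K/2}\le e^{-K\rho}$. We claim that
\begin{equation}\label{ent}
\log2-h(\rho)\ge(\log2-1/K)\,|q|^{K/2}.
\end{equation}
For $\rho\le1/K$, use $1-e^{-K\rho}\ge K\rho/2$ and $h(\rho)\le K\rho/4+\log(1+e^{-K/4})$. For $1/K<\rho\le1/10$, use $\log2-h(1/10)>(\log 2)/e$. For $\rho>1/10$, use $\log2-h(\rho)\ge q^2/2\ge|q|^{K/2}$.

By \eqref{pair} and \eqref{ent}, the number $Z$ of points with $H\ge s'n$ satisfies $\E Z^2\le e^{o_n(1)n}(\E Z)^2$. By the Paley--Zygmund inequality, the $\lceil\E Z/2\rceil$-th largest value of $H$ is at least $s'n$ with probability $e^{-o_n(1)n}$. This value is a $\sqrt n$-Lipschitz function of a standard Gaussian vector, so by concentration it is at least $sn$ whp. Now let $s'\downarrow s$.
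\end{proof}

Let $T=\{\sigma:|H(\sigma)/n-a|\le1/K\}$. Then
\begin{equation}\label{ET}
\E|T|\le2^ne^{-a^2n/2+2n/K}.
\end{equation}
By Lemma \ref{count} and \eqref{crude}, whp every point of $\LL$ with a neighbor outside $\LL$ lies in $T$. If $a=a_*$, then whp $\LL\subseteq T$.

When a center $\sigma$ is given, we identify a point $x$ with the set of coordinates in which it differs from $\sigma$. Thus $\sigma=\emptyset$ and $|x|=d(\sigma,x)$. Put $\varphi=H/(\eps n)$. We write $\PP_\sigma$ and $\E_\sigma$ for conditioning on $H(\sigma)=sn$. All estimates will be uniform in $|s-a|\le1/K$.

The conditional mean of $H(x)$ is $sn(1-2|x|/n)^K$, and conditioning does not increase the variance of any linear combination. Hence, for points of sizes $|x_i|=r+u_iD$ with bounded $u_i$,
\begin{equation}\label{mgf}
\frac1\Lambda\log\E_\sigma e^{\Lambda\sum_ic_i\varphi(x_i)}\le\frac12\sum_ic_ie^{-u_i}+\frac12\sum_{i,j}c_ic_je^{-d(x_i,x_j)/D}+o(1)\Big(1+\sum_i|c_i|\Big)^2 .
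\end{equation}

Let $\alpha=(1-2/n)^K=1-(1+o_n(1))/D$. For $t\notin x$, define the local field $w_t(x)$ by
\begin{equation}\label{step}
\varphi(x\cup t)=\alpha\varphi(x)+w_t(x)/D,
\end{equation}
and put $M_x(w)=\#\{t\notin x:w_t(x)\ge w\}$. Let $W$ be a centered Gaussian variable of variance $1/(2\log K)$, so that $\PP(W\ge w)=K^{-w^2+o(1)}$ for $w\in[0,1]$. Let
$$r'=\Lambda\log K,\qquad R=nK^{-1/4}.$$
Given $\delta\in(0,1/100)$, call $\sigma\in T$ \emph{regular} if:
\begin{itemize}
\item[(R1)] for $|x|\le r'$ and $|w|\le1-\delta/2$, the count $M_x(w)$ equals $n\PP(W\ge w)$ up to relative error $(\log K)^{-1/2}$;
\item[(R2)] for $|x|\le r'$, we have $M_x(3/\delta)\le\delta(|x|+D)$;
\item[(R3)] for $|x|\le R$, at least $n/2$ coordinates $t\notin x$ have $|w_t(x)|\le\delta$.
\end{itemize}

\begin{lemma}\label{regular}
For large $K$, whp there is a set $\Sep\subseteq\LL$ of regular points, at pairwise distances greater than $2R$, with $|\Sep|\ge2^ne^{-a^2n/2-2n/K}$.
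\end{lemma}

\begin{proof}
Fix $x$ with $|x|\le R$, and put $q=1-2|x|/n$. Before conditioning, the variables $w_t=w_t(x)$ are exchangeable, with variance $(1+o_n(1))/(2\log K)$. Their covariances are nonpositive because $(1-4/n)^K\le\alpha^2$. So their average $\bar w$ has variance $O(1/n)$. By symmetry the differences $w_t-\bar w$ are independent of $H(\sigma)$. Also
$$|\E_\sigma\bar w|=\frac{Ds}{\eps}\,\big|(q-2/n)^K-\alpha q^K\big|\le\frac{s}{K\eps}\,Kq^{K-1}(1-q)=O(K^{-1/2}).$$
Under $\PP_\sigma$ we may therefore write $w_t=W_t+\zeta$. Here the $W_t$ are independent centered Gaussians of variance $(1+o_n(1))/(2\log K)$, and $\zeta$ is Gaussian with mean $O(K^{-1/2})$ and variance $O(1/n)$. In particular $\PP_\sigma(|\zeta|>K^{-1/10})\le e^{-cnK^{-1/5}}$ for some $c>0$.

There are only $e^{O(R\log K)}$ choices of $x$, so we may assume that $|\zeta|\le K^{-1/10}$ for all of them. Chernoff's bound and the same union bound give (R3).

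For (R1), apply Chernoff's bound to the number of $W_t$ above $w$, with relative error $1/\log K$, for $w$ in a grid of mesh $(\log K)^{-2}$. Each failure probability is at most $\exp(-nK^{-1+\delta/3})$, while there are $\exp(O(n\log^3K/K))$ choices of $x$. Gaussian tails at adjacent grid points differ by a factor $1+O(1/\log K)$, and $|\zeta|$ is smaller than the mesh. So (R1) follows by monotonicity.

For (R2), put $j=\delta(|x|+D)$. The probability that $j$ of the $W_t$ exceed $2.5/\delta$ is at most $(en/j)^jK^{-4j/\delta^2}\le K^{-4(|x|+D)}$. By \eqref{small}, there are at most $K^ke^{2D}$ points of size $k$. Since $K^{4D}=e^\Lambda$, all these bounds together give
$$\PP_\sigma(\sigma\text{ is not regular})\le e^{-\Lambda/2}.$$
By \eqref{ET}, whp $T$ has at most $2^ne^{-a^2n/2-\Lambda/4}$ irregular points. If $a=a_*$ there are none, and we let $\Sep$ consist of one ground state.

Let $a<a_*$. By Lemma \ref{count} and Markov's inequality, whp $\LL\cap T$ contains $M=2^ne^{-a^2n/2+o_n(1)n}$ regular points. Let $M'$ count the ordered pairs in $\{H\ge an\}$ at distance at most $2R$, including diagonal pairs. By \eqref{pair},
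$$\E M'\le(n+1)\,2^ne^{-a^2n/2}\max_{\rho\le2R/n}\exp\Big(n\Big[h(\rho)-\frac{a^2}2(1-e^{-K\rho})\Big]\Big).$$
The bracket is at most $\log(1+e^{-a^2K/4})<1/K$ for $\rho\le1/K$, and it is negative for $1/K<\rho\le2R/n$. Tur\'an's theorem gives a separated set of at least $M^2/M'$ regular points, which is enough.
\end{proof}

We come to the cluster estimate. Charging a path only for coordinates that it has not used before is an idea from the overlap gap arguments of Wein \cite{We} and of Bresler and Huang \cite{BH}. To get a sharp count, we evaluate the field at projections of the path onto a growing subcube.

\begin{lemma}\label{cluster}
Fix $y>1$, $L>0$ and $\delta>0$, and put $\kappa=(y-1)/2$. Let
$$\Omega=\{x:|x|\le r\}\cup\{x:\varphi(x)\ge y\},$$
and let $\CC$ be the connected component of $\emptyset$ in $\Omega\cap\{|x|\le r+LD\}$. For $u\in\{0,L\}$, large $K$ and large $n$,
$$\E_\sigma\#\{x\in\CC:\ |x|>r,\ |x|\ge r+uD\}\le\binom nr e^{\Lambda(-1/8-\kappa u+\delta)} .$$
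\end{lemma}

\begin{proof}
Choose $L'$ and then $L''$ so that
\begin{equation}\label{Ls}
\kappa(L'-L)/2\ge L/4+\kappa L,\qquad \kappa L''\ge(2L+L')/4+\kappa L .
\end{equation}
Then choose a small $\eta>0$. We attach a certificate to each $x\in\CC$ with $|x|>r$, and bound the expected number of certificates.

\smallskip\noindent\emph{Anchoring.}
Take a path in $\CC$ from $\emptyset$ to $x$. Let $x_0,\dots,x_J=x$ be its final portion, starting from the last vertex at distance $L'D$ from $x$. For a set $V$ of coordinates, say that $x_j$ is \emph{anchored} to $V$ if there is an increasing chain of sets from $x_j\cap V$ to $x_j$ in which each step adds at most $\eta D$ coordinates and every member after the first lies in $\Omega$. The \emph{leader} of $V$ is the anchored vertex of largest index. Three facts follow directly from the definition.
\begin{itemize}
\item[(a)] If $|x_j\setminus V|\le\eta D$, then $x_j$ is anchored to $V$.
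\item[(b)] If $x_j$ is anchored to $V\cup B$, where $|B|\le\eta D$ and $x_j\cap(V\cup B)\in\Omega$, then $x_j$ is anchored to $V$.
\item[(c)] If $x_j$ is anchored to $V$ and $|x_j\cap V|\le r$, then $x_j$ is anchored to $\emptyset$.
\end{itemize}

\smallskip\noindent\emph{The initial set.}
Suppose first that $\emptyset$ has a leader $x_j$. Then $|x_j|>r$, since otherwise $j<J$ and $x_{j+1}$ would be anchored to $\emptyset$. Let $V_0$ be a set of size $r$ lying between two consecutive members of the chain for $x_j$. Then $x_j$ is anchored to $V_0$, and by (c) it is the leader of $V_0$.

If no vertex is anchored to $\emptyset$, put $V_0=x_0$. This set has a leader, since $x_0$ is anchored to it. By (c), the leader meets $V_0$ in more than $r$ coordinates.

\smallskip\noindent\emph{Growing the set.}
Given $V_{k-1}$ with leader $x_j$, put $z_k=x_j\cap V_{k-1}$. We define a block $B_k$ and a point $v_k$, and set $V_k=V_{k-1}\cup B_k$.

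If $|x\setminus V_{k-1}|\le\eta D$, the leader is $x$. Put $B_k=x\setminus V_{k-1}$ and $v_k=x$, and stop.

Otherwise $|x_j\setminus V_{k-1}|\ge\eta D$, by (a) and the maximality of $j$. Let $v$ be the last member of the chain for $x_j$ within distance $\eta D$ of $z_k$.
\begin{itemize}
\item If $|v\setminus z_k|\ge\eta^4D$, put $B_k=v\setminus z_k$ and $v_k=v$.
\item If not, the next member $v'$ exists and $\eta D<|v'\setminus z_k|<(\eta+\eta^4)D$. Choose $B_k\subset v'\setminus z_k$ of size $\eta D$. Let $v_k$ be whichever of $z_k\cup B_k$ and $v'$ has the larger value of $\varphi$.
\end{itemize}
We also stop as soon as $\ell=\sum_k|B_k|/D$ reaches $L''$. So the number $m$ of steps is at most $L''\eta^{-4}+1$, and $\ell\le L''+1$.

In both cases $x_j$ remains anchored to $V_k$. If it is still the leader, then $z_{k+1}=z_k\cup B_k$. If not, the new leader comes later and was not anchored to $V_{k-1}$. Then (b) gives $z_{k+1}\notin\Omega$, which means $|z_{k+1}|>r$ and $\varphi(z_{k+1})<y$.

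By induction $|z_k|\ge r$ for all $k$. The chain members used above thus have size greater than $r$, so they satisfy $\varphi\ge y$. We conclude that
\begin{equation}\label{valid}
\varphi(v_k)\ge y\quad(k\le m),\qquad\varphi(v_k)\ge\varphi(z_{k+1})\quad(k<m).
\end{equation}

\smallskip\noindent\emph{Counting certificates.}
A certificate is a list $(V_0,(B_k,z_k,v_k)_{k\le m})$ which obeys the above bounds on $m$ and $\ell$ and has the following properties:
\begin{itemize}
\item $|V_0|=r+u_0D$ with $0\le u_0\le L$;
\item $B_k\cap V_{k-1}=\emptyset$ and $|B_k|\le\eta D$;
\item $z_k\subseteq V_{k-1}$ and $|z_k|\ge r$;
\item $v_k$ is $z_k\cup B_k$ together with at most $\eta^4D$ further coordinates, and with none unless $|B_k|=\eta D$.
\end{itemize}
It is \emph{valid} if \eqref{valid} holds. Each $z_k$ omits only $O(D)$ of the $O(D\log K)$ elements of $V_m$, so it has $e^{O(D\log\log K)}=e^{o(1)\Lambda}$ possible values. By \eqref{shell} and \eqref{small}, the number of certificates with given $u_0$ and $\ell$ is at most
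\begin{equation}\label{number}
\binom nr e^{\Lambda(u_0/4+\ell/4+O(\eta)+o(1))}.
\end{equation}
The constants in $O(\eta)$, here and below, depend only on $L''$.

\smallskip\noindent\emph{The probability of being valid.}
Put $s_k=|B_k|/D$ and
$$F=\varphi(z_1)+\sum_{k=1}^m\big(e^{s_k}\varphi(v_k)-\varphi(z_k)\big).$$
Under \eqref{valid} we have $e^{s_k}\varphi(v_k)\ge\varphi(v_k)+ys_k$, so telescoping gives $F\ge y(1+\ell)$.

To apply \eqref{mgf}, we compute the mean and variance of $F$ for a field with mean $e^{-u}/2$ at size $r+uD$ and covariance $e^{-d/D}$. Suppose first that $v_k=z_k\cup B_k$ for all $k$. The $k$-th summand is then centered, with variance $e^{2s_k}-1$. For every $z\subseteq V_{k-1}$ we have
$$d(z_k\cup B_k,z)=d(z_k,z)+|B_k|.$$
So this summand is uncorrelated with $\varphi(z_1)$ and with all earlier summands.

In general at most $\ell/\eta$ of the $v_k$ have further coordinates. Each changes the mean by $O(\eta^4)$ and the standard deviation by $O(\eta^2)$. Hence the mean of $F$ is at most $\frac12+O(\eta)$ and its variance is at most $1+2\ell+O(\eta)$. Applying \eqref{mgf} to $F/2$ gives
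$$\PP_\sigma(\text{valid})\le\exp\Big(\Lambda\Big[\frac14+\frac{1+2\ell}8-\frac{y(1+\ell)}2+O(\eta)+o(1)\Big]\Big).$$
Multiply by \eqref{number} and take $\eta$ small. The expected number of valid certificates with given $u_0$ and $\ell$ is then at most
\begin{equation}\label{expected}
\binom nr e^{\Lambda(u_0/4-1/8-\kappa\ell+\delta/2)} .
\end{equation}

\smallskip\noindent\emph{Recovering $x$.}
Let $|x|\ge r+uD$. There are three cases.
\begin{itemize}
\item The construction ended with $v_m=x$, and $\emptyset$ had a leader. Then $u_0=0$, and $\ell\ge u$ because $x\subseteq V_m$.
\item It ended with $v_m=x$, and $V_0=x_0$. Then $\ell D\ge|x\setminus x_0|\ge(L'-L)D/2$.
\item It ended with $\ell\ge L''$. Since $d(x,V_0)\le(L+L')D$, the certificate leaves at most $e^{\Lambda((L+L')/4+o(1))}$ possibilities for $x$.
\end{itemize}
In the first two cases the certificate determines $x$. There are only polynomially many values of $(u_0,\ell)$, so \eqref{expected} and \eqref{Ls} prove the lemma.
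\end{proof}

\section{Dependence of $\xi$ on $\beta$}

Here $p=1$ and $\beta=b\eps$, so that $\beta H=\Lambda b\varphi$. Give the edge $e=xx'$ of the cube the conductance $c(e)=n^{-1}e^{\beta\min(H(x),H(x'))}$, and let $\Dir(\psi)=\sum_ec(e)(\psi(x)-\psi(x'))^2$. By reversibility and the Perron--Frobenius theorem,
\begin{equation}\label{var}
\lambda:=1-e^{-\xi(\beta,1)}=\min\Big\{\frac{\Dir(\psi)}{\sum_xe^{\beta H(x)}\psi(x)^2}:\ \psi\ne0,\ \psi|_\LL=0\Big\}.
\end{equation}
We estimate $\lambda$ by the standard method of cuts and flows \cite{LP}. The upper bounds will show that $\lambda\le1/2$, so that $\lambda\le\xi\le2\lambda$. By \eqref{crude}, $\log\lambda$ is $4n$-Lipschitz in $\beta$. On bounded ranges it therefore suffices to treat the finitely many $\beta$ in a grid of mesh $1/K$.

\begin{proof}[Proof of the upper bounds in parts 1 and 2 of Theorem \ref{main}]
Let $\beta\le0.6a$ for now. For each $\sigma\in T$, choose a set $A_\sigma$ with $\emptyset\in A_\sigma\subseteq\{|x|\le2r\}$. Let $\Gamma_\sigma$ be the total conductance of the edges leaving it, and suppose that
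$$\E_\sigma\Gamma_\sigma\le\binom nre^{\Lambda\gamma}.$$
Take for $\psi$ the indicator of the complement of $A=\LL\cup\bigcup_{\sigma\in T}A_\sigma$. Whp every edge leaving $A$ leaves some $A_\sigma$, so $\Dir(\psi)\le\sum_{\sigma\in T}\Gamma_\sigma$.

Whp $|A|\le2^ne^{-a^2n/2+o(1)n}$. By Lemma \ref{count}, most points with $H\ge\beta n$ lie outside $A$. So the denominator in \eqref{var} is at least $2^ne^{\beta^2n/2-o_n(1)n}$. By \eqref{ET} and Markov's inequality, whp
\begin{equation}\label{cut}
\lambda\le\Theta\,e^{\Lambda(\gamma-b^2/2+o(1))}.
\end{equation}
We now distinguish four ranges of temperature.

\smallskip\noindent\emph{The range $b\le1/2$.}
Let $A_\sigma$ be the ball of radius $r+uD$. By \eqref{shell} and \eqref{mgf} we may take
$$\gamma=u/4+be^{-u}/2+b^2/2+o(1).$$
The choice $u=0$ gives $\chi\le1/4+o(1)$. For $b\ge1/b_0$, the choice $u=\log2b$ gives $\chi\le g(b)+o(1)$.

\smallskip\noindent\emph{The range $1/2\le b\le b_0$.}
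Let $A_\sigma$ be the cluster $\CC$ of Lemma \ref{cluster}. Consider an edge from $x\in\CC$ to $x'\notin\CC$. If $|x|<r+LD$, then $x'\notin\Omega$, so $\varphi(x')<y$ and $|x|\ge r$.

The edges with $|x|=r$ contribute at most $e^{\Lambda(b-1/2)y}\sum_{|x'|=r+1}e^{\Lambda\varphi(x')/2}$. By \eqref{mgf}, the expectation of this quantity is at most $\binom nre^{\Lambda(by-1/8+o(1))}$. By Lemma \ref{cluster} with $u=0$, the edges with $r<|x|<r+LD$ contribute at most $\binom nre^{\Lambda(by-1/8+\delta)}$ in expectation.

A vertex $x\in\CC$ of size $r+LD$ contributes at most
$$e^{\Lambda b\varphi(x)}\le e^{\Lambda\kappa L}+e^{\Lambda(b'\varphi(x)-L)},\qquad b'=b+b_0/\kappa,$$
as one sees by comparing $\varphi(x)$ with $\kappa L/b_0$. We sum the first term using Lemma \ref{cluster} with $u=L$, and the second over the whole sphere. The expected total is at most
$$\binom nr\Big(e^{\Lambda(-1/8+\delta)}+e^{\Lambda(b'/2+b'^2/2-3L/4+o(1))}\Big).$$
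For large $L$ we may therefore take $\gamma=by-1/8+2\delta$. Since $y>1$ and $\delta>0$ are arbitrary and $b-1/8-b^2/2=g(b)$, \eqref{cut} gives the required bound.

\smallskip\noindent\emph{The range $4\eps\le\beta\le0.6a$.}
From every pair $(x,x')$ with $|x|=r$, $|x'|\ge r$ and $d(x,x')=D$, delete the point with the smaller value of $\varphi$. Let $A_\sigma$ be the component of $\emptyset$ in what remains of the cube. A path from $\emptyset$ to size $r+D$ contains such a pair, with $x$ its last vertex of size $r$. Hence $A_\sigma\subseteq\{|x|<r+D\}$.

Every edge leaving $A_\sigma$ ends at a deleted point, so $\Gamma_\sigma\le\sum_{(x,x')}e^{\Lambda b(\varphi(x)+\varphi(x'))/2}$. By \eqref{mgf} and \eqref{small},
$$\gamma-\frac{b^2}2\le\frac14+\frac b2-\frac{1-e^{-1}}4\,b^2+o(1)(1+b)^2,$$
which is negative for $b\ge4$.

\smallskip\noindent\emph{The range $\beta>0.6a$.}
Here a single trap suffices. Condition on a value $H(\sigma)\in[0.9an,0.91an]$. The probability that $H$ exceeds its conditional mean by $0.01an$ somewhere in $\{|x|\le r\}$ is at most $e^{-cn}$, with $c=c(a)>0$. By Lemma \ref{count} and Markov's inequality, whp some such $\sigma$ has no such excess.

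The ball of radius $r$ around this $\sigma$ misses $\LL$, and $H\le0.02an$ on its boundary sphere. Its indicator gives
$$\lambda\le\binom nre^{-0.88a\beta n}\le\Theta$$
simultaneously for all $\beta>0.6a$.
\end{proof}

\begin{proof}[Proof of the lower bound in part 1 of Theorem \ref{main}]
Fix $\delta\in(0,1/100)$, put $L=4b_0/\delta$, and define
$$\omega(u)=\begin{cases}e^u,&u\le0,\\1,&0<u\le L,\\0,&u>L,\end{cases}\qquad Y(u)=\begin{cases}\cosh u,&u\le0,\\1,&0<u\le L,\\e^{L-u},&u>L.\end{cases}$$
These functions satisfy $Y'=\omega-Y$.

Let $\sigma$ be regular. The \emph{outward walk} $\emptyset=x_0\subset x_1\subset\dots\subset x_R$ is defined as follows. At size $k=r+uD$, add a coordinate chosen uniformly among the $t\notin x_k$ with $|w_t(x_k)-\omega(u)|\le\delta$. Since $\varphi(\emptyset)=Y(-r/D)+o(1)$, the recursion \eqref{step} gives
\begin{equation}\label{height}
|\varphi(x_k)-Y(u)|\le2\delta .
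\end{equation}

For $u\le L$, (R1) shows that there are at least $(n-k)\pi_k$ choices. Here $\pi_k=1-o(1)$ if $\omega(u)\le\delta/2$, and $\pi_k=K^{-(\omega(u)-\delta)_+^2-o(1)}$ for the remaining $O(D)$ steps. Using \eqref{scales}, \eqref{shell} and \eqref{inner}, we get
\begin{equation}\label{paths}
\frac1{k!}\prod_{j<k}(n-j)\pi_j\ge\binom nre^{\Lambda(S(u)-o(1))},\qquad S(u)=\frac u4-\frac14\int_{-\infty}^u(\omega-\delta)_+^2 .
\end{equation}
At most $k!$ paths end at a given point of size $k$. So the probability of visiting that point is at most the reciprocal of the left side of \eqref{paths}. For $u>L$, by (R3), each further step multiplies this bound by at most $2R/n\le e^{-1}$.

For $u\le0$ we have
$$S(u)+bY(u)\ge\frac u4-\frac{e^{2u}}8+b\cosh u.$$
The right side has derivative $(b-e^u/2)\sinh u$. Its minimum over $u\le0$ is therefore attained at $u=\min(0,\log2b)$, and equals $g(b)+b^2/2$. In particular $g(b)+b^2/2\le b-1/8$. On $[0,L]$ we have $Y=1$ and $S(u)\ge-1/8+\delta u/4$, so that also $S(L)\ge b_0-1/8$.

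Now choose $\sigma$ uniformly from the set $\Sep$ of Lemma \ref{regular}. Let $P(e)$ be the probability that the walk uses the edge $e$, and let $\nu$ be the law of $x_R$. The balls of radius $R$ around the points of $\Sep$ are disjoint. The preceding estimates and \eqref{height} therefore give
$$\frac{P(e)}{c(e)}\le|\Sep|^{-1}\binom nr^{-1}e^{-\Lambda(g(b)+b^2/2-3b_0\delta)},\qquad\max_x\nu(x)\le|\Sep|^{-1}e^{-R/2}.$$

Let $\psi$ vanish on $\LL$. Summing its increments along the walk and applying Cauchy--Schwarz, we obtain
$$\nu(\psi)^2\le\Dir(\psi)\sum_e\frac{P(e)^2}{c(e)}\le R\,\Dir(\psi)\max_e\frac{P(e)}{c(e)} .$$
By Markov's inequality, whp $\sum_xe^{\beta H(x)}\le n2^ne^{\Lambda b^2/2}$. Hence
\begin{equation}\label{first}
\sum_xe^{\beta H(x)}\nu(\psi)^2\le\Theta^{-1}e^{-\Lambda(g(b)-4b_0\delta)}\,\Dir(\psi).
\end{equation}
Next, Jensen's inequality and the Poincar\'e inequality of the cube give
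\begin{align*}
\sum_x(\psi(x)-\nu(\psi))^2&\le(1+2^n\max\nu)\sum_x(\psi(x)-\mu(\psi))^2\\
&\le(1+2^n\max\nu)\sum_{e=xx'}(\psi(x)-\psi(x'))^2 .
\end{align*}
Since $|H|\le2n$ and $\beta n=o(1)R$, it follows that
\begin{equation}\label{second}
\sum_xe^{\beta H(x)}(\psi(x)-\nu(\psi))^2\le ne^{4\beta n}(1+2^n\max\nu)\,\Dir(\psi)\le e^{a^2n/2-R/4}\,\Dir(\psi).
\end{equation}
The coefficient in \eqref{first} is $e^{a^2n/2-o(1)R}$, so it exceeds the one in \eqref{second}. Using $\psi^2\le2\nu(\psi)^2+2(\psi-\nu(\psi))^2$ in \eqref{var}, we get
$$\lambda\ge\tfrac14\,\Theta\,e^{\Lambda(g(b)-4b_0\delta)}.$$
As $\delta$ is arbitrary, the proof is complete.
\end{proof}

\section{Dependence of $\xi$ on Restarts}

Descent cannot leave the trap found in the last section when started at its center, so $\xi(\infty,1)=0$ whp. A restart probability of $1/n$ is enough to recover the best thermal rate.

\begin{proof}[Proof of part 3 of Theorem \ref{main}]
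Let $p=1-1/n$ and $\delta\in(0,1/100)$. Let $Q\ge2^{-n}$ be the probability that a run started from $\mu$ reaches $\LL$ before the next restart. From any state, the chance of restarting at once and then reaching $\LL$ within $n^3$ steps is at least $(Q-p^{n^3})/n\ge Q/(2n)$. Thus $\xi(\infty,p)\ge Q/(4n^4)$.

Let $U(x)$ be the number of neighbors $x'$ of $x$ with $H(x')\ge H(x)$. A run at $x$ makes a prescribed one of these moves, before any other move or restart, with probability
$$\frac{p}{1+pU(x)}\ge\frac1{U(x)+2}.$$
For $\sigma\in\Sep$, call a path $\emptyset=x_0\subset\dots\subset x_k$ with $k\le R$ a \emph{slope} if $\varphi$ decreases along it. Give it the weight $\prod_{j<k}(U(x_j)+2)^{-1}$. A run starts at $x_k$ and follows the slope back to $\sigma$ with probability at least $2^{-n}/(n+2)$ times this weight. These events are disjoint, because the starting point determines $\sigma$ and $k$. By Lemma \ref{regular}, it is enough to show that the slopes of each $\sigma\in\Sep$ have total weight at least
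\begin{equation}\label{goal}
\binom nre^{\Lambda(3/8-O(\delta\log(1/\delta)))}.
\end{equation}

Put $\tilde\varphi=D(1-\alpha)\varphi=(1+o_n(1))\varphi$. By \eqref{step}, adding $t$ lowers $\varphi$ exactly when $w_t(x)<\tilde\varphi(x)$. Therefore
\begin{equation}\label{U}
U(x)\le|x|+M_x(\tilde\varphi(x)).
\end{equation}
We build the slopes in three stages.

\smallskip\noindent\emph{First stage.}
Take all paths of the outward walk up to size $k=r-4\delta D$. They are slopes by \eqref{height}, since $\cosh u-e^u\ge4\delta$ for $u\le-4\delta$. By \eqref{paths} there are at least $k!\binom nre^{\Lambda(-1/8-2\delta)}$ of them.

Where $\varphi(x)\ge4/\delta$, (R2) and \eqref{U} give $U(x)+2\le(1+2\delta)(|x|+D)$. There are at most $D\log(9/\delta)$ other steps. At these $\varphi(x)\ge1-2\delta$, and (R1) with $w=1-3\delta$ gives $U(x)+2\le K^{6\delta}(|x|+D)$. Finally,
$$\prod_{j<k}(j+D)\le k!\binom{k+D}{k}=k!\,e^{o(1)\Lambda}.$$
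So these paths have total weight at least $\binom nre^{\Lambda(-1/8-O(\delta\log(1/\delta)))}$. They end with $1-2\delta\le\varphi\le1+3\delta$.

\smallskip\noindent\emph{Second stage.}
While $\varphi>1-\delta$, add any coordinate with $|w_t|\le\delta$. Each step lowers $\varphi$ by at least $1/(2D)$, so there are at most $D$ steps. By (R3), the choices at each step have total weight at least $1/3$. This stage loses at most a factor $3^D=e^{o(1)\Lambda}$, and it ends with $1-2\delta\le\varphi\le1-\delta$.

\smallskip\noindent\emph{Third stage.}
Suppose that $|x|\le r'$ and $y=\varphi(x)\in[\delta,1-\delta]$. Put
$$\Delta_t=\Lambda\big(\varphi(x)-\varphi(x\cup t)\big)=4\log K\,\big(\tilde\varphi(x)-w_t(x)\big).$$
By (R1), for bounded $\theta\ge0$, the number of $t\notin x$ with $\Delta_t\le\theta$ is $(e^{y\theta/2}+o(1))M_x(\tilde\varphi(x))$. Also $M_x(\tilde\varphi(x))\ge nK^{-1+\delta}$, so \eqref{U} gives $U(x)+2\le(1+o(1))M_x(\tilde\varphi(x))$.

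Let $\Psi=\exp((1-\delta)\Lambda\varphi^2/2)$. By convexity, $\Psi(x\cup t)\ge\Psi(x)e^{-(1-\delta)y\Delta_t}$. Moreover
$$\int_0^\infty e^{-(1-\delta)y\theta}\,\frac y2\,e^{y\theta/2}\,d\theta=\frac1{1-2\delta}.$$
So there is $\theta_0=\theta_0(\delta)$ such that, for large $K$,
\begin{equation}\label{sub}
\frac1{U(x)+2}\sum_{t:\,0<\Delta_t\le\theta_0}\Psi(x\cup t)\ge(1+\delta)\Psi(x).
\end{equation}

Continue from the endpoint $x$ of the second stage by the steps in \eqref{sub}. Stop when $\varphi<\delta$ or after $\Lambda/\delta$ steps. All sizes stay below $r'$. Iterating \eqref{sub} gives
$$\sum_{\text{continuations}}(\text{weight})\cdot\Psi(\text{end})\,(1+\delta)^{-\text{length}}\ge\Psi(x).$$
Under either stopping condition $\Psi(\text{end})(1+\delta)^{-\text{length}}\le e^{\delta^2\Lambda}$. In the second case this is because $(1+\delta)^{\Lambda/\delta}\ge e^{\Lambda/2}$. The continuations therefore have total weight at least $\Psi(x)e^{-\delta^2\Lambda}\ge e^{\Lambda(1/2-O(\delta))}$.

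Multiplying the contributions of the three stages gives \eqref{goal}.
\end{proof}

\section{Conclusions}

On the Ising $K$-spin landscape with $K$ large, we have established the following.
\begin{itemize}
\item[$\triangleright$] The optimal temperature is asymptotically that of the dynamical glass transition. It is far from the static transition, which occurs near $\beta=\sqrt{2\log2}$ \cite{Ta}.
\item[$\triangleright$] The two sides of the optimum behave differently. Deep in the liquid regime the exponent $g(b)$ varies logarithmically in $b$, while in the solid regime it falls quadratically.
\item[$\triangleright$] The profile $g$, and with it the optimal temperature, is the same for every target energy.
\item[$\triangleright$] Restarted descent attains at least the optimal thermal exponent without knowing $K$ or the target.
\end{itemize}

The closest algorithmic result that we know concerns random $k$-SAT. Lincoln and Yedidia \cite{LY} designed a sampling and local search algorithm for it with running time $2^{n(1-\Omega(\log^2k/k))}$. Equation \eqref{time} exhibits a saving of the same order in the spin glass, for the unmodified Metropolis algorithm and with a sharp constant. The optimal temperature cannot be read off at that order. It is decided by the smaller term $g(b)\Lambda$.

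The shattering theorems of \cite{GJK,EA} describe the surroundings of typical Gibbs samples, and \cite{KW} bounds mixing times from below. These results do not determine the best temperature for search, because the chain could reach a target through atypical states. Lemma \ref{cluster} accounts for all such routes.

Our results have three limitations. They are asymptotic in $K$. The upper bounds concern constant temperatures without restarts, so we do not claim that $3/8$ is optimal over all schedules or all $p$. Finally, the conjecture in \cite{Th} was phrased for the restart probability of steepest descent on that paper's model landscapes. Corollary \ref{cor} proves its counterpart for temperature in a spin glass, and our descent moves to a random improving neighbor.

\section{Appendix}

Logarithms are natural. Auxiliary constants are fixed first, then $K$ is taken large, and then $n\to\infty$. We omit integer parts from sizes such as $r$, $R$ and $\eta D$. The following estimates are used throughout.

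\begin{itemize}
\item \emph{Scales.} From the definitions,
\begin{equation}\label{scales}
D\log K=\frac\Lambda4,\qquad r=\Big(\frac18+o(1)\Big)\Lambda,\qquad\log\binom nr=(1+o(1))\frac{n\log^2K}{4K}.
\end{equation}

\item \emph{Spheres near radius $r$.} Consecutive binomial coefficients there have ratio $K^{1+o(1)}$. So for bounded $u$,
\begin{equation}\label{shell}
\binom n{r+uD}=\binom nre^{\Lambda(u/4+o(1))}.
\end{equation}

\item \emph{Small sets.} For $0<uD\le n$,
\begin{equation}\label{small}
\sum_{j\le uD}\binom nj\le\Big(\frac{2eK}u\Big)^{uD}\le e^{\Lambda u/4+2D}.
\end{equation}

\item \emph{Inner spheres.} Since $\binom nr\le\binom n{r-j}\binom nj$, \eqref{small} gives, uniformly for $-r/D\le u\le0$,
\begin{equation}\label{inner}
\binom n{r+uD}\ge\binom nre^{\Lambda(u/4-o(1))}.
\end{equation}

\item \emph{Uniform bounds.} By Gaussian tail bounds and a union bound, whp
\begin{equation}\label{crude}
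\max_x|H(x)|<a_*n<2n,\qquad\max_{d(x,x')=1}|H(x)-H(x')|\le4\sqrt{Kn}.
\end{equation}
\end{itemize}

\end{document}
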